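# A Short Proof of Strong Convergence for an Explicit Iteration Method for Convex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short, self-contained proof, based on the parallel axis identity, of the theorem of Buong and Son that their regularized parallel projection method converges strongly, under their conditions on the parameters, for finitely many closed convex sets with a common point in a real Hilbert space.

**Mathematics Subject Classification:** 90C25, 47J25, 47H09

**Keywords:** Convex feasibility problem, metric projection, Tikhonov regularization, quadratic penalty, strong convergence

## 1. Introduction

Let $C_j$, $j\in J=\{1,\dots,N\}$, be closed convex subsets of a real Hilbert space $H$, with metric projections $P_j$. The convex feasibility problem asks for a point of $C=\bigcap_{j\in J}C_j$. Throughout, $C$ is assumed to be nonempty.

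For subspaces, cyclic projections converge in norm, by the theorem of von Neumann and Halperin [7]. For general convex sets they need not, as Hundal showed [9]. Butnariu and Censor [3] obtained norm convergence of parallel projection methods under additional assumptions, such as bounded compactness of one of the sets.

Buong and Son [2] avoided such assumptions by adding a vanishing regularization term. Given $\bar x,z_0\in H$ and positive numbers $\alpha_n,\beta_n$, their method is

$$
z_{n+1}=z_n-\beta_n\Big(\sum_{j\in J}(z_n-P_jz_n)+\alpha_n(z_n-\bar x)\Big).\tag{1.1}
$$

Let $x_*$ be the point of $C$ nearest to $\bar x$. Their main result reads as follows.

**Theorem 1.1** [2, Theorem 2.2] *Suppose that*

*(A) $1\ge\alpha_n\searrow0$ and $\beta_n\to0$;*

*(B) $(\alpha_n-\alpha_{n+1})/(\alpha_n\beta_n)\to0$ and $\beta_n/\alpha_n\to0$;*

*(C) $\sum_n\alpha_n\beta_n=+\infty$.*

*Then $z_n\to x_*$.*

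The argument in [2] solves a regularized equation for each $n$, proves by demiclosedness that the solutions converge, bounds their variation, and shows that $z_n$ tracks them.

Later work on general smooth convex minimization shows that (B) is unnecessary. Colao and Foglia [5, Theorem 3.4] treat an iteration of Halpern type [8] which covers (1.1) when $\alpha_n,\beta_n\to0$ and (C) holds. They prove boundedness and a block estimate, and then treat two cases, using weakly convergent subsequences and a lemma of Maingé.

The closest earlier proof, and the simplest that we know, is that of May [10, Theorem 1.2(ii)], who adapts a continuous-time argument of Cominetti, Peypouquet and Sorin [6]. For (1.1), his hypotheses are $\alpha_n\searrow0$, (C) and $0<\limsup\beta_n<2/N$. His proof does not use the positivity of this upper limit, so it also gives Theorem 1.1. Once $\sum_j(I-P_j)$ has been identified as the Lipschitz gradient of a convex function, the proof has four stages:

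(a) the minimizers of the regularized problems are shown to converge weakly, and their distances to $\bar x$ are shown to converge;

(b) the descent lemma and the monotonicity of $\alpha_n$ give $\sum_n\|z_{n+1}-z_n\|^2<+\infty$;

(c) the descent lemma and strong convexity give a recursion for $\|z_n-x_*\|^2$ with two error terms, controlled by (a) and (b);

(d) a lemma of Xu on perturbed recursions gives the conclusion.

From [6] and [10] we keep the idea of comparing the regularized objective at $x_*$ with its infimum. The simplification comes from treating $z_{n+1}$ as a centre of mass of $z_n$, the points $P_jz_n$ and $\bar x$. One identity then replaces (c) and all the differential calculus. Stage (b) disappears, and (d) reduces to $\prod(1-\alpha_n\beta_n)=0$. In place of (a) we need only that one of a sequence of nested sets is empty. The proof uses no regularized solutions, no weak topology, no subsequences and no preliminary bound on $\{z_n\}$.

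The ingredients themselves are classical. Apart from scaling and a proximal term, the function $Q$ below is the distance majorant of Chi, Zhou and Lange [4]. The estimate it yields is an instance of the three-point inequality for proximal gradient steps (compare [1, Lemma 2.3]). What we offer is the shorter proof, and none of the results just quoted is used in it.

In Section 2 we prove Theorem 1.1 under weaker hypotheses. The arrow $\to$ refers to norm convergence, and we write

$$
M=\|x_*-\bar x\|,\qquad \Delta_n=\|z_n-x_*\|,\qquad f(x)=\sum_{j\in J}\operatorname{dist}(x,C_j)^2 .
$$

The function $f$ is nonnegative, continuous and convex, because each distance is, and it vanishes exactly on $C$. We take for granted only the projection theorem: if $D\subset H$ is nonempty, closed and convex, then each $x\in H$ has a unique nearest point $P_Dx$ in $D$, and $\langle x-P_Dx,\,y-P_Dx\rangle\le0$ for $y\in D$. Equivalently,

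$$
\|y-P_Dx\|^2\le\|y-x\|^2-\|P_Dx-x\|^2\qquad\forall y\in D.\tag{1.2}
$$

## 2. Main result

The first lemma is the parallel axis identity. The second is the familiar convergence of quadratic penalty values, proved here by the standard argument for nested convex sets.

**Lemma 2.1** *Let $w_i$ be finitely many real numbers with sum $1$, and let $v_i\in H$. Put $v=\sum_iw_iv_i$ and $Q(y)=\sum_iw_i\|y-v_i\|^2$. Then $\|y-v\|^2=Q(y)-Q(v)$ for all $y\in H$.*

**Proof.** Expand $\|(y-v)+(v-v_i)\|^2$ and sum with the weights $w_i$. The mixed terms cancel, since $\sum_iw_i(v-v_i)=0$. ∎

**Lemma 2.2** *For every $\varepsilon>0$ there is an integer $k\ge1$ such that*

$$
\|x-\bar x\|^2+kf(x)>M^2-\varepsilon\qquad\forall x\in H.
$$

**Proof.** Otherwise the decreasing closed convex sets

$$
D_k=\{x\in H:\ \|x-\bar x\|^2+kf(x)\le M^2-\varepsilon\}
$$

are all nonempty. By (1.2), the points $y_k=P_{D_k}\bar x$ satisfy

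$$
\|y_l-y_k\|^2\le\|y_l-\bar x\|^2-\|y_k-\bar x\|^2\qquad(l\ge k).
$$

The numbers $\|y_k-\bar x\|^2$ are thus nondecreasing and at most $M^2$, so they converge, and $\{y_k\}$ is a Cauchy sequence. Its limit $y$ lies in every $D_k$, which forces $f(y)=0$ and $\|y-\bar x\|<M$. Hence $y$ is a point of $C$ nearer to $\bar x$ than $x_*$, a contradiction. ∎

**Theorem 2.1** *Let $\bar x,z_0\in H$, and let the positive numbers $\alpha_n,\beta_n$ satisfy*

*(i) $\alpha_n\to0$, and $\beta_n(N+\alpha_n)\le1$ for all large $n$;*

*(ii) $\sum_n\alpha_n\beta_n=+\infty$.*

*Then the sequence (1.1) converges strongly to $x_*$.*

Since (A) implies (i), and (C) is (ii), this contains Theorem 1.1.

**Proof.** Put $t_n=\alpha_n\beta_n$ and $\lambda_n=1-N\beta_n-t_n$. Fix $\varepsilon>0$ and take $k$ from Lemma 2.2. By (i), there is $m$ such that $\lambda_n\ge0$ and $1/\alpha_n\ge k$ for all $n\ge m$. For such $n$, write (1.1) as

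$$
z_{n+1}=\lambda_nz_n+\beta_n\sum_{j\in J}P_jz_n+t_n\bar x .
$$

The weights have sum $1$, so Lemma 2.1 gives $\Delta_{n+1}^2=Q(x_*)-Q(z_{n+1})$, where

$$
Q(y)=\lambda_n\|y-z_n\|^2+\beta_n\sum_{j\in J}\|y-P_jz_n\|^2+t_n\|y-\bar x\|^2 .
$$

Since $\|x_*-P_jz_n\|\le\Delta_n$ by (1.2),

$$
Q(x_*)\le(1-t_n)\Delta_n^2+t_nM^2.\tag{2.1}
$$

Since $\lambda_n\ge0$ and $P_jz_n\in C_j$, Lemma 2.2 gives

$$
Q(z_{n+1})\ge t_n\Big(\frac{f(z_{n+1})}{\alpha_n}+\|z_{n+1}-\bar x\|^2\Big)\ge t_n(M^2-\varepsilon).\tag{2.2}
$$

Subtracting (2.2) from (2.1), we obtain

$$
\Delta_{n+1}^2-\varepsilon\le(1-t_n)(\Delta_n^2-\varepsilon)\qquad(n\ge m).\tag{2.3}
$$

As $0\le1-t_n\le e^{-t_n}$ for $n\ge m$, condition (ii) yields

$$
\Delta_n^2-\varepsilon\le(\Delta_m^2-\varepsilon)\prod_{i=m}^{n-1}(1-t_i)\to0 .
$$

Thus $\limsup\Delta_n^2\le\varepsilon$ for every $\varepsilon>0$, that is, $z_n\to x_*$. ∎

The following remarks are not needed for Theorem 1.1.

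**Remark 1.** The same proof reaches the step sizes of [10]: condition (i) may be replaced by $\alpha_n\to0$ and $\limsup\beta_n<2/N$.

In that case $t_n\to0$, so there is $\theta\in(0,1)$ such that, for all large $n$,

$$
\lambda_n+\tfrac{\theta}{2}N\beta_n=1-t_n-\big(1-\tfrac{\theta}{2}\big)N\beta_n\ge0 .
$$

By (1.2), inequality (2.1) remains true with $\beta_nf(z_n)$ added to its left side. Also, from $\|a\|^2+\|b\|^2\ge\frac12\|a-b\|^2$,

$$
\|z_{n+1}-P_jz_n\|^2+\|z_n-P_jz_n\|^2\ge(1-\theta)\operatorname{dist}(z_{n+1},C_j)^2+\tfrac{\theta}{2}\|z_{n+1}-z_n\|^2 .
$$

Multiply by $\beta_n$ and sum over $j$. For large $n$ we have $(1-\theta)/\alpha_n\ge k$, and hence

$$
Q(z_{n+1})+\beta_nf(z_n)\ge(1-\theta)\beta_nf(z_{n+1})+t_n\|z_{n+1}-\bar x\|^2\ge t_n(M^2-\varepsilon).
$$

Subtraction gives (2.3) again, and the proof ends as before.

**Remark 2.** The convergence of the regularized solutions [2, Theorem 2.1(ii)], on which the original proof rests, becomes a consequence. Suppose that $0<\alpha\le1/k$, with $k$ as in Lemma 2.2, and that

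$$
\sum_{j\in J}(x_\alpha-P_jx_\alpha)+\alpha(x_\alpha-\bar x)=0 .
$$

Then $x_\alpha$ is fixed by the step (1.1) with parameters $\alpha$ and $\beta=1/(N+\alpha)$. Inequality (2.3) for this single step gives $\|x_\alpha-x_*\|^2\le\varepsilon$. Hence $x_\alpha\to x_*$ as $\alpha\to0$.

## References

[1] A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009), 183–202.

[2] Nguyen Buong and Pham Van Son, An explicit iteration method for convex feasibility problems in Hilbert spaces, *Appl. Math. Sci.* 2 (2008).

[3] D. Butnariu and Y. Censor, Strong convergence of almost simultaneous block-iterative projection methods in Hilbert spaces, *J. Comput. Appl. Math.* 53 (1994), 33–42.

[4] E. C. Chi, H. Zhou and K. Lange, Distance majorization and its applications, *Math. Program.* 146 (2014), 409–436; arXiv:1211.3907.

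[5] V. Colao and K. R. Foglia, On the convergence of HalpernSGD, arXiv:2601.18906 (2026).

[6] R. Cominetti, J. Peypouquet and S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, *J. Differential Equations* 245 (2008), 3753–3763.

[7] I. Halperin, The product of projection operators, *Acta Sci. Math. (Szeged)* 23 (1962), 96–99.

[8] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967), 957–961.

[9] H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.* 57 (2004), 35–61.

[10] R. May, On the strong convergence of the gradient projection algorithm with Tikhonov regularizing term, arXiv:1910.07873 (2019).
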